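\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myh}{A.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}

\title{Ordered-Subsets Acceleration for All Convex Priors, with a Sharp Logarithmic Price for Cyclic Orders in Parallel-Beam CT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered-subsets solvers and their unrolled networks visit $m$ blocks of measurements in a fixed order and call a denoiser after every block. The recovery guarantees that explain their speed assume random sampling instead. We close this gap for denoisers that approximately project onto a convex set. For every linear operator on $\R^d$, one periodic schedule of $O(\log(dm))$ permutations matches the rate guaranteed by random sampling, up to polylogarithmic factors and down to an error floor set by the noise and the denoiser error. It does so simultaneously for all closed convex priors that contain the ground truth and satisfy a restricted eigenvalue condition.

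For parallel-beam CT on a disk we determine the rate of the best cyclic order up to absolute constants. Take $p=mq$ equispaced views in $m=2^J$ interleaved subsets, noiseless data, exact projections, restricted eigenvalue $1/p$ and step size $\eta\le1$. The bit-reversal order halves the error in $\Theta\big(\frac q\eta(1+\frac\eta q\log^2m)^2\big)$ passes for the worst convex prior, and no cyclic order does better. Thus the full $m$-fold speed-up over projected gradient descent is attainable exactly when $q\gtrsim\log^2m$, and unrelaxed view-by-view ART with a convex constraint needs $\Theta(\log^4p)$ sweeps in the worst case. With a control variate, the same schedules minimize least squares with any convex regularizer. For general firmly nonexpansive denoisers, every cyclic order can lose the speed-up completely.
\end{abstract}

\section{Introduction}

Processing one block of measurements at a time is the oldest way to accelerate iterative tomography. It underlies ART \cite{gbh}, SART \cite{ak} and the ordered-subsets methods \cite{hl,ef}. The working rule of the field is that one pass through $m$ well-ordered subsets is worth about $m$ full gradient steps. The order is normally fixed in advance, and digit-reversal orders \cite{hm,gg} are a common choice.

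Tang, Xu, Mukherjee and Sch\"onlieb \cite{txms} brought this idea to plug-and-play (PnP) algorithms and deep unrolling. Their learned stochastic primal-dual (LSPD) network cycles through the subsets and applies a learned prior after each one. It comes close to the accuracy of the full-batch network at a fraction of the operator cost. Their analysis models the prior as an approximate projection, and takes an expectation over a subset drawn afresh at every step.

That expectation is not available for a fixed schedule. Moreover, the prior of an unrolled network is trained after the schedule has been chosen, so one wants a single schedule that is fast for \emph{all} priors. The difficulty is that a denoiser moves the iterate between subsets, and can steer the error into the null space of the next one. In this work we quantify how much of this steering a convex prior can do.

\subsection{Contributions of this work}

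\begin{itemize}
\item \textbf{One schedule for all convex priors.}
We give a balance condition that involves only the operator and the schedule. Under it, the ordered-subsets iteration has the stochastic convergence rate for every convex prior, up to an explicit factor (Theorem~\ref{thm:upper}). Full step sizes, noise, sketching errors and sector-bounded learned dual steps are allowed. Every operator on $\R^d$ has a schedule for which the factor is polylogarithmic (Theorem~\ref{thm:exist}).

\item \textbf{The sharp rate of cyclic orders in parallel-beam CT.}
For interleaved equispaced views on a disk, we prove matching upper and lower bounds for every subset size and every step size in $(0,1]$ (Theorem~\ref{thm:sharp}). Bit reversal is optimal among cyclic orders up to an absolute constant.

\item \textbf{Exact reconstruction with convex regularizers.}
With a standard control variate, the same schedules match the complexity bound of randomized proximal SVRG up to polylogarithmic factors. This holds for least squares with any data and any convex regularizer, under quadratic growth (Theorem~\ref{thm:vr}).

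\item \textbf{Limits of the result.}
Firm nonexpansiveness of the denoiser cannot replace convexity of the prior. For general operators, a single permutation cannot replace several (Proposition~\ref{prop:limits}).
\end{itemize}

\section{Background}

\subsection{Imaging inverse problems}

Let $X$ be a real Hilbert space with norm $|\cdot|$. We observe
\[
b_i=A_ix^\dagger+w_i,\qquad i=0,\dots,m-1,
\]
where the $A_i$ are linear maps into Hilbert spaces, $\|A_i\|^2\le L$ and $|w_i|\le\sigma$. Write
\[
H_i=A_i^*A_i,\qquad H=\frac1m\sum_iH_i,\qquad |u|_H^2=\langle u,Hu\rangle .
\]
Throughout, $m\ge2$ is a power of two. For a general operator this is arranged by appending zero blocks, which rescales $H$ by a factor of at most two. The letters $C,c$ denote positive absolute constants whose values may change.

Suppose that $x^\dagger$ lies in a closed convex set $\M$ with restricted eigenvalue $\mu$ (see A.3 below). For $\sigma=0$, $\eta\le1/L$ and independent uniform subsets, projected stochastic gradient descent satisfies
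\begin{equation}\label{eq:iid}
\E|x_K-x^\dagger|^2\le(1-\eta\mu)^K|x_0-x^\dagger|^2 ;
\end{equation}
compare \cite{sv,txms}. So $O(1/(\eta\mu))$ subset evaluations halve the error. Full-batch projected gradient descent with the same step needs this many \emph{passes} in the worst case. When $L\approx\|H\|$, as in CT, the gain is a factor of order $m$. The bound \eqref{eq:iid} is our benchmark.

\subsection{Ordered subsets and shuffling}

Without a prior, cyclic methods are linear iterations. Hamaker and Solmon \cite{hs} studied the Radon transform through the angles between the null spaces of its views. Oswald \cite{os} and Oswald and Zhou \cite{oz} bounded the rate for general systems by triangular truncation, and showed that reordering removes a logarithmic loss. For one sweep, their bounds certify at most the progress of a constant number of full gradient steps. Sun and Ye \cite{sy} showed that cyclic order can be polynomially slower than random sampling.

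With a prior, the standard analysis treats a pass as one perturbed full step \cite{be}, or applies the proximal map only once per pass \cite{mkr}. Recently Liu \cite{liu} proved that random reshuffling matches the rate of stochastic gradient descent for smooth convex problems at full step sizes. That guarantee is an expectation for a problem fixed before the permutations are drawn. See \cite{guide} for a survey of stochastic methods in imaging. We know of no earlier result that gives the rate \eqref{eq:iid}, even up to logarithms, for one fixed schedule and all convex priors.

\section{Ordered-Subsets Framework}

\subsection{Algorithmic framework}

A \emph{schedule} $(i_k)_{k\ge0}$ is a concatenation of permutations of $\{0,\dots,m-1\}$ that repeats with period $T=2^J\ge m$. It is a \emph{cyclic order} if $T=m$. We study the following iteration:
\begin{eqnarray*}
&&\textbf{OS-PnP}\ -\ \text{Initialize } x_0\in X\\
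&&\text{For } k=0,1,2,\dots\\
&&\left\lfloor\begin{array}{l}
\xi_k=A_{i_k}x_k-b_{i_k};\\
y_k=\mathcal D_k(\xi_k,\text{earlier variables});\\
x_{k+1}=\mathcal P(x_k-\eta A_{i_k}^*y_k).
\end{array}\right.
\end{eqnarray*}
Here $\mathcal P$ is the denoiser and $\mathcal D_k$ is a dual step, possibly learned. The \emph{plain iteration} has $y_k=\xi_k$ and $\mathcal P=P_\M$, the metric projection onto $\M$.

\subsection{Balanced schedules}

For a finitely supported sequence $v=(v_k)_{k\ge0}$ in $X$, put
\[
\|v\|^2=\sum_k|v_k|^2,\qquad \|v\|_S^2=\sum_k|A_{i_k}v_k|^2,\qquad \|v\|_H^2=\sum_k|v_k|_H^2 .
\]
The schedule sees $\|v\|_S$, while the full operator sees $\|v\|_H$. A \emph{$j$-block} is an integer interval $[a2^j,(a+1)2^j)$ with $a\ge0$ an integer.

\begin{definition}
A schedule is \emph{$\Delta$-balanced} if there is an orthogonal decomposition $X=X_0\oplus\dots\oplus X_J$ with the two properties below. Call a finitely supported sequence \emph{resolved} if, for each $j$, its $X_j$-component is constant on $j$-blocks.
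\begin{itemize}
\item[(B1)] Every resolved $v$ satisfies $\big|\|v\|_S^2-\|v\|_H^2\big|\le\frac18\|v\|_H^2$.
\item[(B2)] For every $j<J$, every $j$-block $I$ and every $u\in X_{>j}:=\bigoplus_{l>j}X_l$, we have $\sum_{k\in I}|A_{i_k}u|^2\le\Delta|u|^2$.
\end{itemize}
\end{definition}

One should think of $X_j$ as the image features that take $2^j$ consecutive subsets to measure. In CT these are bands of increasing resolution.

\section{Theoretical Analysis}

All proofs are in the appendix.

\subsection{General assumptions}

Assumptions A.1 and A.3 are the convex case of the model of \cite{txms}.

\begin{myh}[Approximate projection]
The set $\M$ is closed and convex and contains $x^\dagger$ and $x_0$. For all $k$,
$|x_{k+1}-P_\M(x_k-\eta A_{i_k}^*y_k)|\le\ve$.
\end{myh}
A denoiser error $\ve_0$ and a sketching error $\ve_1$ in the gradient together give $\ve=\ve_0+\eta\ve_1$.

\begin{myh}[Sector-bounded dual step]
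For all $k$, $|y_k-\xi_k|\le\frac12|\xi_k|$.
\end{myh}

\begin{myh}[Restricted eigenvalue]
For some $\mu\in(0,L]$ and all $x\in\M$, $|x-x^\dagger|_H^2\ge\mu|x-x^\dagger|^2$.
\end{myh}

\subsection{Estimation error bounds of OS-PnP}

\begin{theorem}[Upper bound]\label{thm:upper}
Let the schedule be $\Delta$-balanced, let $0<\eta\le1/L$, and put $\Gamma=1+\eta\Delta J^2$.
\begin{itemize}
\item[(a)] Under A.1--2 with $\ve=0$, for all $0\le s<t$,
\[
\sum_{k=s}^{t-1}|x_k-x^\dagger|_H^2\le C\Gamma^2\Big(\frac{|x_s-x^\dagger|^2}{\eta}+(t-s)\sigma^2\Big).
\]
\item[(b)] Under A.1--3, with $N=\lceil C\Gamma^2/(\eta\mu)\rceil$, for all $K\ge0$,
\[
|x_K-x^\dagger|\le2^{1-K/N}|x_0-x^\dagger|+C\Big(\frac{\Gamma\sigma}{\sqrt\mu}+N\ve\Big).
\]
\end{itemize}
\end{theorem}

These bounds are deterministic, and the rate is that of \eqref{eq:iid} up to the factor $C\Gamma^2$. Part (a) needs no eigenvalue condition.

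The usual energy estimate controls the error sequence only in $\|\cdot\|_S$. To pass to $\|\cdot\|_H$, we show that convexity forces the iterates to have half a derivative in time. We then show that a balanced schedule samples every such sequence faithfully. Each of the two steps costs a factor $J$. The first step is a discrete relative of the half-derivative estimates for parabolic variational inequalities \cite{sa}.

\begin{theorem}[Every operator has a balanced schedule]\label{thm:exist}
Let $X=\R^d$ and $\delta\in(0,1)$, and let $\ell\ge C\log(dm/\delta)$ be a power of two. Draw $\ell$ independent uniform permutations once, and repeat them with period $T=m\ell$. With probability at least $1-\delta$, this schedule is $2\ell L$-balanced.
\end{theorem}

The event in Theorem~\ref{thm:exist} does not depend on the prior, the dual steps, the image or the noise. Take $\delta=\frac12$, the smallest admissible $\ell$, and $\eta=1/(\ell LJ^2)$. Then $\Gamma=3$ and
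\[
N=O\Big(\frac L\mu\,\log(dm)\,\log^2T\Big).
\]

The noise term in Theorem~\ref{thm:upper} is a worst-case bound, unlike the cone-restricted term in \cite{txms}. To reach exactly the full-batch reconstruction, one can add the control variate of proximal SVRG \cite{xz}. Let $f(x)=\frac1{2m}\sum_i|A_ix-b_i|^2$, let $r$ be proper, convex and lower semicontinuous, and suppose that $\Phi=f+r$ has a minimizer $x^\star$. One stage starts at $x_0=z\in\operatorname{dom}r$ and computes
\begin{equation}\label{eq:vr}
x_{k+1}=\prox_{\eta r}\big(x_k-\eta[H_{i_k}(x_k-z)+\nabla f(z)]\big),\qquad \bar x=\frac1K\sum_{k=0}^{K-1}x_k .
\end{equation}

\begin{theorem}[Convex regularizers]\label{thm:vr}
There is an absolute constant $c_0>0$ with the following property. If the schedule is $\Delta$-balanced, $0<\eta\le c_0/(L+\Delta J^2)$, and $K\ge16$ is a multiple of $T$, then
\[
\Phi(\bar x)-\Phi(x^\star)\le\frac14\big(\Phi(z)-\Phi(x^\star)\big)+\frac{|z-x^\star|^2}{\eta K}.
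\]
In particular, if $\Phi-\min\Phi\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min\Phi)^2$, then a stage of $O\big(T+(L+\Delta J^2)/\mu\big)$ subset evaluations halves the objective gap.
\end{theorem}

With Theorem~\ref{thm:exist}, this is the randomized complexity $m+L/\mu$ of \cite{xz} up to polylogarithmic factors.

\section{Sharp Rates for X-ray CT}

\subsection{The parallel-beam model}

Let $X$ be $L^2$ of the unit disk. Let $R_\theta$ be the parallel-beam view at angle $\theta$, with the detector norm weighted by inverse chord length as in SART. Then $P_\theta=R_\theta^*R_\theta$ replaces an image by its averages along chords, and is an orthogonal projection. Take $p=mq$ equispaced views, with $m=2^J$, in the interleaved subsets
\[
\Theta_i=\{\pi(i+am)/p:\ 0\le a<q\},\qquad A_i=q^{-1/2}(R_\theta)_{\theta\in\Theta_i}.
\]
Then $L=\|H\|=1$. The case $q=\eta=1$ is unrelaxed view-by-view ART. The \emph{bit-reversal order} obtains $i_k$ by reversing the $J$ binary digits of $k\bmod m$.

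\begin{proposition}\label{prop:ct}
The bit-reversal order is $(2/q)$-balanced. Also, $|u|_H^2\ge|u|^2/p$ for every polynomial $u$ of degree less than $p$.
\end{proposition}

So $\mu=1/p$ is the natural restricted eigenvalue. It is valid for every prior inside the space of polynomials of degree less than $p$. For any convex regularizer whose domain lies in that space, Theorem~\ref{thm:vr} halves the gap in $O(q+\log^2m)$ passes. The upper bounds also apply to priors inside a pixel subspace of $X$, with their own value of $\mu$.

\subsection{Matching upper and lower bounds}

Fix a cyclic order and a step size, and run the plain iteration on noiseless data. Let $K^\star$ be the least $K$ such that $|x_K-x^\dagger|\le\frac12|x_0-x^\dagger|$ for all $(\M,x^\dagger,x_0)$ satisfying A.1 and A.3 with $\mu=1/p$. Then $K^\star/m$ is the worst-case number of passes needed to halve the error.

\begin{theorem}[Sharp rate]\label{thm:sharp}
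Let $m=2^J\ge4$, $q\ge1$ and $0<\eta\le1$. Then
\begin{align*}
\frac{K^\star}m&\le C\,\frac q\eta\Big(1+\frac{\eta J^2}q\Big)^2\quad\text{for the bit-reversal order,}\\
\frac{K^\star}m&\ge c\,\frac q\eta\Big(1+\frac{\eta J^2}q\Big)^2\quad\text{for every cyclic order.}
\end{align*}
The lower bound is attained by a polyhedral cone with $m$ generators.
\end{theorem}

The best step is $\eta=\min(1,q/J^2)$, up to constants. The table compares the numbers of passes. In particular, a cyclic order can achieve a speed-up of order $m$ for all convex priors if and only if $q\gtrsim\log^2m$.

\begin{center}
\begin{tabular}{lcc}
\hline
Method & $q$ views per subset & one view per subset\\
\hline
Full batch, $\eta=1$ & $\Theta(p)$ & $\Theta(p)$\\
Independent sampling, $\eta=1$ (in expectation) & $O(q)$ & $O(1)$\\
Best cyclic order, $\eta=1$ & $\Theta(q+q^{-1}\log^4m)$ & $\Theta(\log^4p)$\\
Best cyclic order, best $\eta\le1$ & $\Theta(q+\log^2m)$ & $\Theta(\log^2p)$\\
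\hline
\end{tabular}
\end{center}

\subsection{Two hypotheses that cannot be dropped}

\begin{proposition}\label{prop:limits}
Let $m\ge4$, $x^\dagger=0$, $\sigma=0$ and $y_k=\xi_k$.
\begin{itemize}
\item[(a)] Consider the CT model with any cyclic order. There are a linear firmly nonexpansive denoiser and a starting point such that, for every $\eta\in(0,1]$, halving the error takes at least $m/\pi^2$ passes. With independent sampling, the same instance satisfies \eqref{eq:iid} with $\mu=1/p$.
\item[(b)] There are an operator on $\R^{m+1}$ and a subspace prior, with $L=2$ and $\mu=1/m$, with the following property. For every cyclic order and every $\eta\in(0,1/L]$, the plain iteration needs at least $m/16$ passes to halve the error from some $x_0\in\M$.
\end{itemize}
\end{proposition}

For $q=\eta=1$, part (a) gives $\Omega(p)$ passes, which is no better than the full batch. Projections onto convex sets need only $O(\log^4p)$ passes in bit-reversal order. The stochastic bound \eqref{eq:iid} does not distinguish these two kinds of denoiser. Part (b) adapts the example of Sun and Ye \cite{sy}, and shows that Theorem~\ref{thm:exist} needs more than one permutation.

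\section{Conclusion}

For convex priors, a suitable fixed schedule delivers the rate guaranteed by random sampling at a polylogarithmic price. For cyclic orders in the parallel-beam model we have found this price up to constants, and it disappears once each subset has about $\log^2m$ views. Our results do not cover nonconvex priors or unrestricted layer-dependent denoisers, and we have not optimized the constants. We do not know whether a non-cyclic schedule can beat the lower bound of Theorem~\ref{thm:sharp}.

\section{Appendix}

\subsection{Two lemmas}

Fix a $\Delta$-balanced schedule. Let $Q_j$ and $Q_{>j}$ be the projections onto $X_j$ and $X_{>j}$. Let $E_j$ replace a sequence by its averages over $j$-blocks, so that $E_0=\Id$. The $E_j$ commute and are contractions for $\|\cdot\|$. Define
\[
[v]=\max_{1\le j\le J}2^{-j/2}\|v-E_jv\|,\qquad \beta=\sqrt{2\Delta}\,J .
\]
The seminorm $[v]$ measures half a derivative in time. Note that $\eta\beta^2\le2\Gamma$.

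\begin{lemma}[Sampling]\label{lem:samp}
For every finitely supported $v$ there is a resolved $v^\circ$ with $\|v-v^\circ\|_S\le\beta[v]$ and $\|v-v^\circ\|_H\le\beta[v]$. Consequently
\begin{equation}\label{eq:samp}
\sqrt{7/8}\,\|v\|_H-2\beta[v]\le\|v\|_S\le\sqrt{9/8}\,\|v\|_H+3\beta[v].
\end{equation}
\end{lemma}

\begin{proof}
Summing (B2) over the $j$-blocks of one period gives $2^j|u|_H^2\le\Delta|u|^2$ for $u\in X_{>j}$. Put $v^\circ=\sum_lQ_lE_lv$. Telescoping $\Id-E_l$ gives
\[
v-v^\circ=\sum_{j=0}^{J-1}v^j,\qquad v^j=Q_{>j}E_j(v-E_{j+1}v).
\]
The sequence $v^j$ takes values in $X_{>j}$ and is constant on $j$-blocks. Hence
\[
\max\big(\|v^j\|_S^2,\|v^j\|_H^2\big)\le\Delta2^{-j}\|v^j\|^2\le2\Delta[v]^2 .
\]
The triangle inequality gives the first claim. Applying (B1) to $v^\circ$ gives \eqref{eq:samp}.
\end{proof}

\begin{lemma}[Time regularity]\label{lem:reg}
Let $R:X\to[0,\infty]$ be convex and lower semicontinuous, let $0<\eta\le1/L$, and let $R(e_s)<\infty$. Suppose that for $s\le k<t$,
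\[
e_{k+1}=\prox_{\eta R}(e_k-\eta g_k),\qquad |\langle g_k,u\rangle|\le\gamma_k\big(|A_{i_k}u|+|u|_H\big)\ \text{ for all }u\in X.
\]
Let $e$ be the sequence equal to $e_k$ on $[s,t)$ and to zero elsewhere. With $k$ ranging over $[s,t)$, put $D=\max|e_k|$, $\Lambda=\sum R(e_k)$ and $\gamma^2=\sum\gamma_k^2$. Then
\[
[e]^2\le C\big(D^2+\eta\Lambda+\eta\gamma\|e\|_H+\eta\Gamma\gamma^2\big).
\]
\end{lemma}

\begin{proof}
We have $|g_k|\le2\sqrt L\gamma_k$. The proximal inequality therefore gives, for $u\in\operatorname{dom}R$,
\begin{equation}\label{eq:prox}
|e_{k+1}-u|^2+2\eta R(e_{k+1})\le|e_k-u|^2-2\eta\langle g_k,e_k-u\rangle+4\eta^2L\gamma_k^2+2\eta R(u).
\end{equation}
We use an earlier iterate as the comparison point $u$. Fix $1\le j\le J$ and a $j$-block $I\subset[s,t)$. For $a<a'$ in $I$, summing \eqref{eq:prox} with $u=e_a$ over $a\le k<a'$ gives
\begin{equation}\label{eq:incr}
|e_{a'}-e_a|^2\le\sum_{k\in I}\Big(2\eta\gamma_k\big(|A_{i_k}(e_k-e_a)|+|e_k-e_a|_H\big)+4\eta\gamma_k^2+2\eta R(e_a)\Big).
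\end{equation}
The quantity $2^{-j}\|e-E_je\|^2$ is the sum of the variances of $e$ on the $j$-blocks. On $I\subset[s,t)$ the variance equals $4^{-j}\sum_{a<a'}|e_{a'}-e_a|^2$. It is therefore at most the average over $a\in I$ of the right side of \eqref{eq:incr}. At most two other blocks meet $[s,t)$, and each has variance at most $D^2$.

For $0\le a<2^j$, let $z^a$ be the sequence that equals, throughout each $j$-block $I$, the value of $e$ at $\min I+a$. Write $\E_a$ for the average over $a$. Summing over blocks and applying Cauchy--Schwarz,
\begin{equation}\label{eq:var}
2^{-j}\|e-E_je\|^2\le2D^2+2\eta\Lambda+4\eta\gamma^2+2\eta\gamma\,\E_a\big(\|e-z^a\|_S+\|e-z^a\|_H\big).
\end{equation}
By construction, $\E_a\|z^a\|_H^2=\|e\|_H^2$ and $\E_a\|z^a-E_je\|^2=\|e-E_je\|^2\le2^j[e]^2$. Any sequence $z$ that is constant on $j$-blocks has $[z]\le2^{-j/2}\|z\|$, and $[E_je]\le[e]$. It follows that $\E_a[z^a]\le2[e]$. By the upper bound in \eqref{eq:samp}, the average in \eqref{eq:var} is at most $C(\|e\|_H+\beta[e])$. Maximizing over $j$,
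\[
[e]^2\le C\big(D^2+\eta\Lambda+\eta\gamma^2+\eta\gamma\|e\|_H\big)+C\eta\gamma\beta[e].
\]
The last term is at most $\frac12[e]^2+C\eta^2\beta^2\gamma^2$, and $\eta^2\beta^2\le2\eta\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $e_k=x_k-x^\dagger$. Since $\eta L\le1$, for all $u$, $y$ and $i$,
\begin{equation}\label{eq:step}
|u-\eta A_i^*y|^2\le|u|^2-\eta|A_iu|^2+\eta|A_iu-y|^2 .
\end{equation}

\emph{Part (a).} By A.2, $|A_{i_k}e_k-y_k|\le\frac12|A_{i_k}e_k|+\frac32\sigma$. The map $P_\M$ is nonexpansive and fixes $x^\dagger$, so \eqref{eq:step} gives
\begin{equation}\label{eq:energy}
|e_{k+1}|^2\le|e_k|^2-\tfrac\eta2|A_{i_k}e_k|^2+5\eta\sigma^2 .
\end{equation}
Apply Lemma~\ref{lem:reg} with $R$ the indicator of $\M-x^\dagger$, with $g_k=A_{i_k}^*y_k$, and with $\gamma_k=|y_k|\le\frac32(|A_{i_k}e_k|+\sigma)$. Put $\mathcal E=|e_s|^2/\eta+(t-s)\sigma^2$ and $F=\|e\|_H$. We have $\Lambda=0$, and \eqref{eq:energy} gives
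\[
D^2\le5\eta\mathcal E,\qquad\|e\|_S^2\le10\mathcal E,\qquad\gamma^2\le C\mathcal E .
\]
Hence $[e]^2\le C\eta(\sqrt{\mathcal E}F+\Gamma\mathcal E)$. The lower bound in \eqref{eq:samp} now yields
\[
F^2\le C\|e\|_S^2+C\beta^2[e]^2\le C\big(\Gamma\sqrt{\mathcal E}F+\Gamma^2\mathcal E\big).
\]
Therefore $F^2\le C_1\Gamma^2\mathcal E$ for an absolute constant $C_1$. This argument uses only $x_s\in\M$ and the steps from time $s$ on.

\emph{Part (b).} First let $\ve=0$, and put $N=\lceil4C_1\Gamma^2/(\eta\mu)\rceil$. Since $\eta\mu\le1$, we have $\eta N\le C\Gamma^2/\mu$. By \eqref{eq:energy}, $|e_{k'}|^2\le|e_k|^2+5\eta N\sigma^2$ whenever $s\le k\le k'\le s+N$. Take $k'=s+N$, average over $k\in[s,s+N)$, and use A.3 and part (a). This gives the first of the bounds
\begin{equation}\label{eq:half}
|e_{s+N}|\le\tfrac12|e_s|+\frac{C\Gamma\sigma}{\sqrt\mu},\qquad |e_{s+n}|\le|e_s|+\frac{C\Gamma\sigma}{\sqrt\mu}\quad(0\le n\le N),
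\end{equation}
and taking $k=s$ gives the second.

Now let $\ve>0$. By A.2 we can write $y_k=B_k\xi_k$, where $B_k-\Id$ is linear, of rank at most one and of norm at most $\frac12$. By \eqref{eq:step}, the maps
\[
x\mapsto P_\M\big(x-\eta A_{i_k}^*B_k(A_{i_k}x-b_{i_k})\big)
\]
are nonexpansive. Iterate them from $\tilde x_s=P_\M x_s$. This trajectory satisfies A.1--2 with $\ve=0$ from time $s$ on, and $|\tilde x_s-x^\dagger|\le|e_s|$. By induction, $|\tilde x_{s+n}-x_{s+n}|\le(n+1)\ve$. So \eqref{eq:half} holds for the true trajectory with $(N+1)\ve$ added to both right sides. Iterating over $s=0,N,2N,\dots$ proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:exist}}

\begin{lemma}\label{lem:conc}
For $0\le k<T$ and $0\le i<m$, let $Z_{k,i}$ be positive semidefinite $n\times n$ matrices of norm at most $2/\ell$. For the random schedule of Theorem~\ref{thm:exist}, put $Z=\sum_kZ_{k,i_k}$. If $\|\E Z\|\le1$, then
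$\Pr(\|Z-\E Z\|>\frac18)\le2ne^{-\ell/2048}$.
\end{lemma}

\begin{proof}
Let $s_0,\dots,s_{T-1}$ be independent uniform indices. Put $Y_k=Z_{k,s_k}-\E Z_{k,s_k}$ and $Y=\sum_kY_k$. Then $\|Y_k\|\le2/\ell$ and $\sum_k\E Y_k^2\preceq(2/\ell)\Id$. For $|\theta|\le\ell/2$ we have $\E e^{\theta Y_k}\preceq\Id+\theta^2\E Y_k^2$. For independent symmetric matrices, $\E\tr e^{\theta Y}\le\tr\exp(\sum_k\log\E e^{\theta Y_k})$ \cite[Lemma~3.4]{tropp}. Hence $\E\tr e^{\theta Y}\le ne^{2\theta^2/\ell}$.

We transfer this bound to permutations by coupling and Jensen's inequality, in the spirit of Hoeffding \cite{ho}. Independently in each pass, choose the permutation $(i_k)$ uniformly among those that agree with $(s_k)$ in the largest number of positions. That number is the number of distinct values of $(s_k)$ in the pass, and it has mean $m(1-(1-1/m)^m)$. The joint law is invariant under relabelling positions and under relabelling values. So the permutation is uniform. Moreover, conditionally on it, $s_k=i_k$ with probability $1-(1-1/m)^m$, and the other values of $s_k$ are equally likely. Therefore
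\[
\E[Y\mid(i_k)]=\alpha(Z-\E Z),\qquad\alpha=1-(1-1/m)^{m-1}\ge\tfrac12 .
\]
Since $\tr\exp$ is convex, $\E\tr e^{\theta(Z-\E Z)}\le ne^{8\theta^2/\ell}$ for $|\theta|\le\ell/4$. Apply Markov's inequality with $\theta=\pm\ell/128$.
\end{proof}

Assign the eigenspace of each eigenvalue $\lambda$ of $H$ to $X_j$, where $j<J$ is the least index with $2^j\lambda\ge\ell L$. If there is no such index, assign it to $X_J$. It suffices to check (B1) and (B2) on one period.

Let $v$ be resolved and supported in $[0,T)$. Then $2^j|Q_jv_k|_H^2\le\|Q_jv\|_H^2$ for all $j$ and $k$. Using both $H_i\preceq L\,\Id$ and $H_i\preceq mH$, we get
\begin{equation}\label{eq:lev}
|A_iv_k|^2\le2L\sum_{j<J}|Q_jv_k|^2+2m|Q_Jv_k|_H^2\le\frac2\ell\sum_{j\le J}2^j|Q_jv_k|_H^2\le\frac2\ell\|v\|_H^2 .
\end{equation}
Components in $\ker H$ contribute to neither side of (B1), so we discard them. The remaining resolved sequences form a Euclidean space under $\|\cdot\|_H$, of dimension at most $dT$. On this space let $Z_{k,i}$ represent the quadratic form $v\mapsto|A_iv_k|^2$. Then $\E Z=\Id$, and \eqref{eq:lev} gives $\|Z_{k,i}\|\le2/\ell$. By Lemma~\ref{lem:conc}, (B1) fails with probability at most $2dTe^{-\ell/2048}$.

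For a $j$-block $I$ with $j<J$, take $Z_{k,i}=Q_{>j}H_iQ_{>j}/(\ell L)$ for $k\in I$, and zero otherwise. Then $\|\E Z\|\le1$ by the definition of $X_{>j}$. So (B2) with $\Delta=2\ell L$ fails on $I$ with probability at most $2de^{-\ell/2048}$. There are fewer than $2T$ such blocks. The total failure probability is at most $6dm\ell e^{-\ell/2048}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:vr}}

Put $e_k=x_k-x^\star$, $\zeta=z-x^\star$ and $R(u)=r(x^\star+u)-r(x^\star)+\langle\nabla f(x^\star),u\rangle$. Then $R\ge0=R(0)$ and $\Phi(x^\star+u)-\Phi(x^\star)=\frac12|u|_H^2+R(u)$. The iteration \eqref{eq:vr} has the form of Lemma~\ref{lem:reg} on $[0,K)$, with
\[
g_k=H_{i_k}(e_k-\zeta)+H\zeta,\qquad\gamma_k=|A_{i_k}(e_k-\zeta)|+|\zeta|_H .
\]
Let $\bar\zeta$ equal $\zeta$ on $[0,K)$ and zero elsewhere. Since $T$ divides $K$, this sequence is resolved, and $Z:=\|\bar\zeta\|_H=\|\bar\zeta\|_S$. Put
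\[
F=\|e\|_H,\qquad \mathcal Q=\|e\|_S^2+F^2+Z^2+\Lambda+|\zeta|^2/\eta .
\]
Take $c_0\le1$, so that $\Gamma\le2$. We have $\gamma^2\le C\mathcal Q$, and summing \eqref{eq:prox} with $u=0$ gives $D^2\le C\eta\mathcal Q$. Lemma~\ref{lem:reg} then gives $[e]^2\le C\eta\mathcal Q$, and hence
\begin{equation}\label{eq:small}
\beta^2[e]^2\le Cc_0\mathcal Q .
\end{equation}
Let $\mathcal B(u,v)=\sum_k\langle(H_{i_k}-H)u_k,v_k\rangle$. This form is symmetric, so (B1) gives $|\mathcal B(u,v)|\le\frac18\|u\|_H\|v\|_H$ for resolved $u$ and $v$. Splitting $e=e^\circ+(e-e^\circ)$ as in Lemma~\ref{lem:samp}, and using \eqref{eq:samp}, we obtain
\[
|\mathcal B(\bar\zeta,e)|\le\tfrac18ZF+3Z\beta[e],\qquad\|e\|_S^2\ge\tfrac78F^2-4F\beta[e].
\]
Now $\sum_{k<K}\langle g_k,e_k\rangle=\|e\|_S^2-\mathcal B(\bar\zeta,e)$. Sum \eqref{eq:prox} with $u=0$ over $k<K$, divide by $2\eta$, and use \eqref{eq:small} and $\eta L\le c_0$:
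\[
\Lambda+\tfrac78F^2\le R(\zeta)+\frac{|\zeta|^2}{2\eta}+\frac{Z^2+F^2}{16}+C\sqrt{c_0}\,\mathcal Q .
\]
Put $G=\Lambda+\frac12F^2=\sum_{k<K}(\Phi(x_k)-\Phi(x^\star))$ and $G_0=K(\Phi(z)-\Phi(x^\star))$. Then $Z^2\le2G_0$ and $R(\zeta)\le G_0/16$. For small $c_0$, the upper bound in \eqref{eq:samp} and \eqref{eq:small} give $\mathcal Q\le C(G+G_0+|\zeta|^2/\eta)$. Decreasing $c_0$ further, we get
\[
G\le\tfrac3{16}G_0+\frac{|\zeta|^2}{2\eta}+\frac1{32}\Big(G+G_0+\frac{|\zeta|^2}\eta\Big).
\]
So $G\le\frac14G_0+|\zeta|^2/\eta$, and Jensen's inequality gives the stated bound. For the last claim, take $x^\star$ nearest to $z$, the largest admissible $\eta$, and the least admissible $K\ge8/(\eta\mu)$. \qed

\subsection{Proof of Proposition~\ref{prop:ct}}

We use the following classical facts \cite{ls,hs}. Let $\V_n$ be the space of polynomials of degree at most $n-1$ that are orthogonal on the disk to all polynomials of degree less than $n-1$. Then $\dim\V_n=n$ and $X=\bigoplus_{n\ge1}\V_n$. The normalized Chebyshev ridge polynomials are unit vectors $u_{n,\theta}\in\V_n$ with
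\[
P_\theta=\sum_{n\ge1}u_{n,\theta}\otimes u_{n,\theta},\qquad\langle u_{n,\theta},u_{n,\phi}\rangle=\frac{\sin n(\theta-\phi)}{n\sin(\theta-\phi)} .
\]
Take $t$ equispaced angles $\theta_a=\theta_0+\pi a/t$. After conjugation by a diagonal unitary matrix, the Gram matrix of the $u_{n,\theta_a}$ has entries $\frac1n\sum_{l=0}^{n-1}e^{2\pi\mathrm il(a-a')/t}$. This matrix is circulant. Its eigenvalues are $t/n$ times the sizes of the residue classes modulo $t$ in $\{0,\dots,n-1\}$. Hence, on $\V_n$,
\begin{equation}\label{eq:frame}
\sum_aP_{\theta_a}=\frac tn\,\Id\ \ \text{ if }n\le t,\qquad\sum_aP_{\theta_a}\preceq2\,\Id\ \ \text{ if }n>t .
\end{equation}
Taking $t=p$ shows that $H=\Id/n$ on $\V_n$ for $n\le p$, which is the second claim. It also shows that the $p$ vectors $u_{p,\theta}$ of the measured views form an orthonormal basis of $\V_p$.

In the bit-reversal order, the indices $i_k$ of a $j$-block form a residue class modulo $m/2^j$. So the block uses $q2^j$ equispaced angles. Assign $\V_n$ to $X_j$, where $j<J$ is the least index with $n\le q2^j$, and to $X_J$ if there is no such index. Every $H_i$ preserves every $X_j$. For each $j$-block $I$ we have $\sum_{k\in I}H_{i_k}=2^jH$ on $X_j$. This follows from \eqref{eq:frame} if $j<J$, and holds for $j=J$ because $I$ is then a full pass. Thus $\|v\|_S=\|v\|_H$ for every resolved $v$, which gives (B1). The second half of \eqref{eq:frame} gives (B2) with $\Delta=2/q$. \qed

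\subsection{Proof of Theorem~\ref{thm:sharp}}

The upper bound is Theorem~\ref{thm:upper}(b) with $\Delta=2/q$ and $K=2N$. For the lower bound we construct an error with a narrow notch at the view being measured. The projection moves the notch along with the schedule.

\emph{Reduction.} Fix a cyclic order, take $x^\dagger=0$, and put $\tau=\eta/q\le1$. For each $k\in\mathbb Z_m$, choose an angle $\theta\in\Theta_{i_k}$ and let $\phi_{k+1}=u_{p,\theta}$. These vectors are orthonormal, and we identify their span with $\R^{\mathbb Z_m}$. On this span $H=\Id/p$, so A.3 holds with $\mu=1/p$ for any prior inside it. The gradient step at time $k$ is $x\mapsto x-\tau x(k+1)\phi_{k+1}$.

For $n\in\mathbb Z_m$, let $|n|$ be the cyclic distance from $n$ to $0$. Let $W$ be the shift $(Wx)(n)=x(n-1)$. For an absolute constant $B_0\ge1$ to be chosen, define
\[
\psi(n)=\log^2(1+|n|),\qquad B=B_0/\tau,\qquad h(n)=B+\psi(n),\qquad V(n)=\langle h,W^nh\rangle .
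\]
Let $\M$ be the convex cone generated by the $m$ shifts of $h$.

\emph{Step 1: the autocorrelation varies slowly.} We claim that, with $C$ independent of $B$,
\begin{equation}\label{eq:auto}
|V(n+1)-V(n)|\le C\log^2(2+|n|).
\end{equation}
Put $\psi'(a)=\psi(a+1)-\psi(a)$. Then $\sum_a\psi'(a)=0$ and $\psi'(-a-1)=-\psi'(a)$. Therefore
\[
V(n+1)-V(n)=\sum_{a\in\mathbb Z_m}\psi'(a)\psi(a-n)=\sum_{a=0}^{m/2-1}\psi'(a)\big(\psi(a-n)-\psi(a+1+n)\big).
\]
Put $\nu=|n|$, and let $\delta_a=\max(1,a-\nu,\nu-a)$. By the triangle inequality on the cycle, the numbers $1+|a-n|$ and $1+|a+1+n|$ both lie in $[\delta_a,a+\nu+2]$, and they differ by at most $2\min(a,\nu)+1$. Also $0\le\psi'(a)\le2\log(a+2)/(a+1)$. So the $a$-th term has absolute value at most
\[
\frac{4\log^2(a+\nu+2)}{a+1}\,\log\Big(1+\frac{2\min(a,\nu)+1}{\delta_a}\Big).
\]
We sum this over three ranges.
\begin{itemize}
\item For $a<\nu/2$ there are at most $\nu$ terms, each at most $C\log^2(\nu+2)/\nu$.
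\item For $\nu/2\le a\le2\nu+1$, the first factor is at most $C\log^2(\nu+2)/(\nu+1)$. Here $\delta_a\le\nu+1$, and $\delta_a$ takes each value at most three times. Since $\log(1+x)\le\sqrt x$, the second factors sum to at most $C(\nu+1)$.
\item For $a>2\nu+1$, each term is at most $C(\nu+1)\log^2(a+2)/a^2$.
\end{itemize}
Each range contributes at most $C\log^2(\nu+2)$, which proves \eqref{eq:auto}.

\emph{Step 2: the projection shifts the notch.} Define
\[
\rho=\frac{V(1)-\tau h(1)h(0)}{V(0)} .
\]
Since $h(1)h(0)\le V(1)\le V(0)$, we have $0\le\rho<1$. We claim that
\begin{equation}\label{eq:shift}
P_\M\big(h-\tau h(1)\phi_1\big)=\rho Wh .
\end{equation}
The point $\rho Wh$ lies in $\M$. So it suffices to show that the residual $h-\tau h(1)\phi_1-\rho Wh$ is orthogonal to $Wh$ and has nonpositive inner product with every other generator. As $h$ is even, its inner product with $W^{n+1}h$ is
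\[
V(n+1)-\rho V(n)-\tau h(1)h(n).
\]
For $n=0$ this vanishes by the definition of $\rho$. For $n\ne0$, use
\[
(1-\rho)V(n)\le(1-\rho)V(0)=V(0)-V(1)+\tau h(1)h(0)
\]
and $\tau h(1)\ge B_0$. The inner product is then at most
\[
|V(n+1)-V(n)|+V(0)-V(1)-B_0\log^2(1+|n|).
\]
By \eqref{eq:auto}, this is nonpositive for all $n\ne0$ once $B_0$ is a large enough absolute constant. This proves \eqref{eq:shift}.

\emph{Step 3: the rate.} The map $P_\M$ commutes with $W$ and with nonnegative scaling. Starting from $x_0=h$, \eqref{eq:shift} therefore gives $x_k=\rho^kW^kh$ for all $k$. At least half of the indices have $|n|\ge m/4$, so $V(0)\ge cm(B+J^2)^2$. Also $V(0)-V(1)\le C$, $h(1)h(0)\le2B^2$ and $\tau B^2\ge1$. Hence
\[
1-\rho\le\frac{C\tau B^2}{m(B+J^2)^2}\le\frac{C\tau}{m(1+\tau J^2)^2}.
\]
Since $\rho^K\ge1-K(1-\rho)$, halving the error requires $K\ge1/(2(1-\rho))$. Substituting $\tau=\eta/q$ finishes the proof. \qed

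\subsection{Proof of Proposition~\ref{prop:limits}}

\emph{Part (a).} Keep the vectors $\phi_n$ of the previous proof, and consider the plane with oriented basis $(\phi_1,\phi_{m/2+1})$. Let $\mathcal P$ project onto this plane, rotate by $\pi/m$, and multiply by $\cos(\pi/m)$. Then $2\mathcal P-\Id$ is a rotation on the plane and $-\Id$ on its complement. So $\mathcal P$ is firmly nonexpansive.

Start from $x_0=\phi_{m/2+1}$. A subset acts on the plane only at times $k\equiv0\pmod m$, through $\phi_1$, and at times $k\equiv m/2\pmod m$, through $\phi_{m/2+1}$. By induction, $x_k$ has angle $\pi/2+k\pi/m$. It is thus orthogonal to the relevant vector at these times, and every gradient vanishes. Therefore
\[
|x_K|=\cos^K(\pi/m)\ge1-\frac{K\pi^2}{2m^2},
\]
and halving the error needs $K\ge m^2/\pi^2$. With independent sampling the iterates stay in $\V_p$, so \eqref{eq:step} and nonexpansiveness give \eqref{eq:iid}.

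\emph{Part (b).} On $\R\times\R^m$, let $A_i(t,u)=t+u_i$, and let $\M=(\ker H)^\perp$. The Gram matrix of the rows is $\Id+\mathbf 1\mathbf 1^T$, so we can take $L=2$ and $\mu=1/m$. Gradient steps preserve $\M$, so the projection is inactive. By symmetry, we may assume that $i_k=k\bmod m$. Let $\mathcal T$ be the composition of the gradient steps of one pass. It is linear and nonexpansive, and it fixes $\ker H=\operatorname{span}\{(1,-\mathbf 1)\}$ pointwise.

With $\omega=e^{2\pi\mathrm i/m}$, put
\[
\xi_k=\operatorname{Re}\omega^k,\qquad t_k=-\eta\operatorname{Re}\frac{\omega^k}{\omega-1},\qquad u_k=\xi_k-t_k,\qquad x=(t_0,u).
\]
During a pass from $x$, the first coordinate at step $k$ is $t_k$ and the residual is $\xi_k$. Since $t_m=t_0$, we get $|\mathcal Tx-x|=\eta|\xi|$. The vector $u$ has mean zero, so $x_0=P_\M x$ satisfies
\[
|x_0|\ge|u|=\Big|1+\frac\eta{\omega-1}\Big|\,|\xi|\ge\frac\eta2\cot(\pi/m)\,|\xi| .
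\]
Hence $|\mathcal Tx_0-x_0|=|\mathcal Tx-x|\le2\tan(\pi/m)|x_0|\le(8/m)|x_0|$. Nonexpansiveness gives $|\mathcal T^nx_0|\ge(1-8n/m)|x_0|$, so halving the error takes at least $m/16$ passes. \qed

\end{document}
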